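# The last iterate of AdaGrad revisited: sharp rates for weighted past gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate-wise adaptive methods are usually analyzed through their averaged iterate, although implementations return the last one. For nonsmooth convex problems, the last-iterate rate of scalar AdaGrad-Norm was recently determined, and the coordinate-wise and stochastic cases were left open. We determine the dimension-free rate for these cases, up to logarithmic factors, and more generally for a family of methods that accumulate weighted $p$-th powers of past gradients. For every $p\in[2,\infty]$, the best rate over all nondecreasing weights and nonincreasing step sizes is $\tilde\Theta(T^{-(p-1)/(4p-2)})$. This is $T^{-1/6}$ for AdaGrad and $T^{-1/4}$ for AMSGrad without momentum. Polynomially growing weights attain the rate with stochastic gradients and without knowledge of $T$. The lower bound uses exact subgradients and allows the schedule to depend on $T$. In particular, linear decay, which is optimal for SGD, cannot restore the rate $T^{-1/2}$.

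## 1 Introduction

AdaGrad [1, 2] and AMSGrad [3] give every coordinate its own learning rate. Suppose the feasible set is a box with sides at most $D$, and the $i$-th gradient coordinate is bounded by $G_i$. The averaged iterate of AdaGrad then has error $O(D\sum_iG_i/\sqrt T)$, without knowledge of any $G_i$.

Much less is known about the last iterate. Preobrazhenskaia et al. [4] proved that AdaGrad-Norm, which uses one learning rate for all coordinates, has last-iterate rate $T^{-1/4}$ under the best constant base step size. They asked for an extension to coordinate-wise AdaGrad and to stochastic gradients. The coordinate-wise case has a new difficulty. A changing scalar learning rate only rescales the steps, whereas a changing diagonal preconditioner changes the geometry in which earlier progress was measured.

We answer the question for AdaGrad and for weighted methods in the framework of Zhong et al. [5]. They describe an adaptive method by the power applied to past gradients and by the weights attached to them, and they obtain regret bounds from mildly growing weights. We show that this description also determines the last-iterate rate. The weights and step sizes set the length of the longest possible step, and the power sets how far a coordinate can travel in a given number of rounds.

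Our contributions are as follows.

- We prove an anytime, dimension-free last-iterate bound for mildly growing weights, valid for bounded stochastic subgradients.
- We prove a lower bound that matches it up to logarithms. For AdaGrad with constant step size $\eta$ and $D=1$, the worst-case normalized error is $\tilde\Theta(\min\{1,\ 1/(\eta\sqrt T)+\sqrt\eta\})$. The corresponding scalar result [4] has $\eta$ in place of $\sqrt\eta$.
- We find the optimal exponent for every power over all monotone schedules. For each $p>2$, polynomial weights beat every nonincreasing schedule for AdaGrad by a polynomial factor.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The main proofs are in the appendixes.

## 2 Related work

We begin with SGD and then turn to adaptive methods.

With step sizes proportional to $1/\sqrt t$, the last iterate of SGD has worst-case error $\Theta(\log T/\sqrt T)$ [6, 7]. Horizon-dependent schedules remove the logarithm [8], and linear decay is optimal [9, 10].

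For AdaGrad with a fixed step size, the last iterate has no uniform rate [4, 11]. The examples of Ou and Wang [11] are one-dimensional, so they do not distinguish scalar from coordinate-wise methods. The matching bounds in [4] concern the scalar method with exact subgradients.

The rate $T^{-1/2}$ can be recovered by changing the update, for example through increasing momentum or by querying running averages [12, 13]. Defazio et al. [10] bound the last-iterate error by the regret of an auxiliary sequence. This is consistent with our lower bound. For diagonal AdaGrad the regret bound requires the auxiliary sequence to stay bounded, which projecting the actual iterates does not ensure.

Our family of methods comes from [5]. Weighted accumulators also appear in [14], and $\ell_p$ and maximum accumulators appear in [15]. Liu et al. [16] use growing weights in scalar methods to obtain last-iterate bounds for deterministic smooth problems.

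Our proofs use the suffix-average recursion of [6], the idea of waiting at a minimizer from [4, 11], and the construction of a hard function as a maximum of prescribed pieces [7, 17]. The new ingredients are a sliding-window estimate for the upper bound and a multiscale construction for the lower bound.

## 3 Preliminaries

This section gives the assumptions, the error measure and the methods.

### 3.1 Notations and assumptions

Let $f:\mathbb R^d\to\mathbb R$ be convex. The feasible set $\mathcal F$ is a box with sides at most $D$, and $P_{\mathcal F}$ is the projection onto it. In round $t$ an oracle returns $g_t$ with

$$\mathbb E[g_t\mid g_1,\dots,g_{t-1}]\in\partial f(x_t),\qquad |g_{t,i}|\le G_i,\qquad \sum_{i=1}^dG_i\le G.$$

As in [4], the choice of subgradient may depend on the round. The methods use a stabilizer $\delta>0$, and we assume $G_i\ge\delta$. This can always be arranged by adding $d\delta$ to $G$.

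For $p\in[2,\infty]$ put

$$q=1-\frac1p\in\Big[\frac12,1\Big],\qquad \kappa=\frac{q}{2+2q}.$$

When $p=\infty$, we read $x^{1/p}$ as $1$.

### 3.2 Problem statement

For a given method and given $D$ and $G$, define

$$\mathcal E_T=\sup\frac{\mathbb E f(x_T)-\min_{\mathcal F}f}{GD}.$$

The supremum is over all dimensions, boxes, functions, oracles and starting points satisfying the assumptions. Convexity gives $\mathcal E_T\le1$. The problem is to determine $\mathcal E_T$ and the schedule that minimizes it.

### 3.3 Weighted adaptive methods

Algorithm 1 is the framework of [5] with equal power and root, no momentum, and a stabilizer. The weight of [5] on $|g_t|^p$ is $\gamma_t=w_t^p$. AdaGrad is the case $p=2$, $w_t=1$.

> **Algorithm 1** Weighted coordinate-wise method
>
> **Input:** $x_1\in\mathcal F$, power $p$, stabilizer $\delta$, nondecreasing $w_t>0$, nonincreasing $\alpha_t>0$.
>
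> For $t=1,2,\dots$:
> 1. Receive $g_t$.
> 2. Set $V_{t,i}=\|(w_1\delta,\ w_1g_{1,i},\dots,w_tg_{t,i})\|_p$ and $H_{t,i}=V_{t,i}/\alpha_t$.
> 3. Set $x_{t+1}=P_{\mathcal F}(x_t-g_t/H_t)$, dividing coordinate-wise.

For Algorithm 1, put $\eta_t=\alpha_t/w_t$ and $K=1$.

We also treat AMSGrad without momentum. It uses the same update with nonincreasing $\alpha_t$ and

$$v_{t,i}=\beta v_{t-1,i}+(1-\beta)g_{t,i}^2,\qquad H_{t,i}=\big(\delta+\max_{r\le t}\sqrt{v_{r,i}}\big)/\alpha_t,$$

where $v_0=0$ and $\beta\in[0,1)$. For AMSGrad, put $p=\infty$, $\eta_t=\alpha_t/\sqrt{1-\beta}$ and $K=2/\sqrt{1-\beta}$.

For both methods, $\eta_t$ is nonincreasing and $H_{t,i}$ is nondecreasing in $t$. Moreover, $H_{t,i}$ is a continuous function of $|g_{1,i}|,\dots,|g_{t,i}|$, the same function for every $i$, and

$$\big\|(g_{r,i}/\eta_r)_{r\le t}\big\|_p\ \le\ H_{t,i}\ \le\ \frac K{\eta_t}\big\|(\delta,g_{1,i},\dots,g_{t,i})\big\|_p. \tag{1}$$

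In particular, no coordinate moves by more than $\eta_t$ in round $t$. All results below apply to both methods. The positive constants $c$, $C$ and $T_0$ depend only on $K$.

## 4 Upper bound for mildly growing weights

We first describe the obstacle to the usual proof, and then state the bound.

### 4.1 The scalar argument revisited

Last-iterate proofs compare later iterates with an earlier iterate $x_s$. A diagonal preconditioner adds the term

$$\sum_{t>s}\sum_i(H_{t,i}-H_{t-1,i})(x_{t,i}-x_{s,i})^2 .$$

This term is large when a coordinate travels far on tiny gradients and then meets a large one. For a scalar method it can be removed by weighting each round by its step size. No single weighting does this for all coordinates.

We therefore compare iterates only within windows of $k$ rounds. Take $D=G=1$ and ignore logarithms. Over the last $m$ rounds, the extra term then costs $\eta_Tk^q$, and chaining the windows costs $\eta_Tm^q/k$. One of these $m$ iterates has error about $1/(\eta_Tm^q)+\eta_T$. Optimizing $k$ and $m$ gives the rate.

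### 4.2 Details of the bound

Call a schedule *mild* if $t^q\eta_t$ is nondecreasing. Examples are constant schedules, and $w_t=t^b$ with constant $\alpha_t$ and $0\le b\le q$. Put $\Lambda=1+p\ln(2TG/\delta)$ if $p<\infty$, and $\Lambda=1$ if $p=\infty$.

**Theorem 1.** For every mild schedule and every $T\ge2$,

$$\mathcal E_T\le C\Lambda^{3/2}\left[\frac{D}{\eta_TT^q}+\Big(\frac{\eta_T}D\Big)^{\frac1{1+2q}}+\frac{\eta_T}D\ln T\right].$$

## 5 Lower bound and optimal weights

We next show that Theorem 1 is tight, and then compare weighting strategies.

### 5.1 Details of the lower bound

Define

$$L(s)=\sum_{t=s}^T\big\|(1/\eta_r)_{s\le r\le t}\big\|_p^{-1},\qquad L(T+1)=0.$$

By (1), $L(s)$ bounds the distance travelled from round $s$ onward under gradients of constant magnitude. It is nonincreasing in $s$, as one sees by comparing the $j$-th terms of the sums.

**Theorem 2.** Let $T\ge T_0$ and $\delta\le G/T^2$. For every schedule allowed in Section 3.3, mild or not, and possibly depending on $T$,

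$$\mathcal E_{T+1}\ge\frac c{\ln^2T}\min\left\{1,\ \max\Big\{T^{-\kappa},\ \Big(\frac{\eta_T}D\Big)^{\frac1{1+2q}},\ \frac D{L(1)}\Big\}\right\}.$$

The instance uses exact subgradients on the cube $[-D/2,D/2]^d$ with $d\le2T$. It gives the same bound if the projection is removed.

The construction exploits the term identified in Section 4.1. A pair of coordinates advances on tiny gradients. It then oscillates until its learning rate is small, and finally receives a gradient pushing it back. Because it retreats slowly, convexity permits the objective to increase during the retreat. Using such pairs at all dyadic time scales produces a steady rise. A separate group of coordinates retains the resulting error until the end of the run.

### 5.2 Weighting strategy

In the $\tilde\Theta$ statements below, $G/\delta$ lies between $T^2$ and a fixed power of $T$. The notation hides powers of $\ln T$ and constants depending on $p$, $K$ and that power.

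**Corollary 1.** For every mild schedule,

$$\mathcal E_T=\tilde\Theta\left(\min\Big\{1,\ \frac D{\eta_TT^q}+\Big(\frac{\eta_T}D\Big)^{\frac1{1+2q}}\Big\}\right).$$

*Proof.* At least $t/2$ indices $r$ lie in $[t/2,t]$, and each has $\eta_r\le\eta_T(2T/t)^q$. The $t$-th term of $L(1)$ is therefore at most $2\eta_TT^q/t$, so $L(1)\le2\eta_TT^q(1+\ln T)$. Combine the two theorems, noting that $\eta_T/2\le\eta_{T+1}\le\eta_T$. ∎

**Corollary 2.** The infimum of $\mathcal E_T$ over all allowed schedules is $\tilde\Theta(T^{-\kappa})$. The choice $\eta_t=Dt^{-(q-\kappa)}$ gives $\mathcal E_T\le C\Lambda^{3/2}T^{-\kappa}$ for all $T\ge2$ simultaneously. In Algorithm 1 it is realized by $\alpha_t=D$ and $w_t=t^{q-\kappa}$.

*Proof.* Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with $q-\kappa=\kappa(1+2q)$ and $q-2\kappa\ge1/6$. ∎

**Table 1** Last-iterate rates without momentum, tight up to logarithms

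| Method | $p$ | Order of $\eta_t/D$ | $\mathcal E_T$ |
|---|---|---|---|
| AdaGrad, tuned as AdaGrad-Norm in [4] | 2 | $T^{-1/4}$ | $T^{-1/8}$ |
| AdaGrad, best schedule | 2 | $t^{-1/3}$ | $T^{-1/6}$ |
| WADA-v4 [5], $\gamma_t=t$ | 4 | $t^{-1/4}$ | $T^{-1/10}$ |
| Fourth power, best weights $\gamma_t=t^{15/7}$ | 4 | $t^{-15/28}$ | $T^{-3/14}$ |
| AMSGrad, usual schedule | $\infty$ | $t^{-1/2}$ | $T^{-1/6}$ |
| AMSGrad or weighted maximum, best schedule | $\infty$ | $t^{-3/4}$ | $T^{-1/4}$ |

**Equal weights:** With a fixed step size there is no uniform convergence. With any nonincreasing schedule, including linear and cosine decay, AdaGrad cannot beat the exponent $1/6$.

**Growing weights:** Polynomial weights attain the optimal exponent with a constant step size. Only the ratio $\alpha_t/w_t$ enters the bounds, so step size decay can serve the same purpose. Raising the power improves the exponent itself, which no choice of monotone schedule can do.

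## 6 Conclusion

We determined, up to logarithms, the dimension-free last-iterate rates of coordinate-wise AdaGrad, AMSGrad and their weighted relatives on nonsmooth convex problems. The rates are the same for exact and bounded stochastic subgradients, and polynomial weights are optimal among monotone schedules. The lower bound uses a dimension that grows with $T$ and a small stabilizer. Sharp rates in fixed dimension, with momentum, or with nonmonotone schedules are not settled here.

## A Appendixes

We rescale so that $D=G=1$. This replaces $\eta_t$ by $\eta_t/D$ and $\delta$ by $\delta/G$. The *step length* of coordinate $i$ in round $t$ is $|g_{t,i}|/H_{t,i}$.

### A.1 Lemmas

The first lemma is the standard regret inequality [1].

**Lemma 1.** For $s\le e$ and $u\in\mathcal F$,

$$2\sum_{t=s}^e\langle g_t,x_t-u\rangle\le\sum_i\Big[H_{s,i}(x_{s,i}-u_i)^2+\sum_{t=s+1}^e(H_{t,i}-H_{t-1,i})(x_{t,i}-u_i)^2+\sum_{t=s}^e\frac{g_{t,i}^2}{H_{t,i}}\Big].$$

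*Proof.* Projection onto an interval is nonexpansive, so

$$2g_{t,i}(x_{t,i}-u_i)\le H_{t,i}\big[(x_{t,i}-u_i)^2-(x_{t+1,i}-u_i)^2\big]+g_{t,i}^2/H_{t,i}.$$

Sum over $t$ and $i$. ∎

**Lemma 2.** Let the schedule be mild, $T\ge2$ and $\eta=\eta_T$. Then $H_{T,i}\le2KG_iT^{1/p}/\eta$. Moreover, there are random numbers $\nu_{t,i}\ge0$ such that, for every interval $I\subseteq(T/2,T]$ of $\ell$ rounds, $\lambda_i(I):=\sum_{t\in I}\nu_{t,i}\le\Lambda$ and

$$\sum_{t\in I}\frac{|g_{t,i}|}{H_{t,i}}\le2\eta\,\ell^q\lambda_i(I)^{1/p},\qquad \sum_{t\in I}(H_{t,i}-H_{t-1,i})\le\frac{CG_i}\eta\,\ell^{1/p}\lambda_i(I)^q. \tag{2}$$

*Proof.* The bound on $H_{T,i}$ follows from (1). Drop the index $i$ except on $G_i$. For $t\in(T/2,T]$, mildness gives $\eta\le\eta_t\le2\eta$. By Hölder's inequality, it suffices to find $\nu_t\ge0$ with sum at most $\Lambda$ such that

$$|g_t|/H_t\le2\eta\,\nu_t^{1/p},\qquad H_t-H_{t-1}\le CG_i\,\nu_t^q/\eta .$$

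For $p=\infty$, take $\nu_t=(H_t-H_{t-1})/H_T$.

For $p<\infty$, put $V_0=w_1\delta$ and

$$\pi_t=(w_t|g_t|/V_t)^p=1-(V_{t-1}/V_t)^p,\qquad \nu_t=\pi_t+1/T.$$

Mildness gives $w_T/w_1\le\eta_1/\eta_T\le T^q$. Hence $\sum_t\pi_t\le p\ln(V_T/V_0)\le p\ln(2T/\delta)$, and $\sum_t\nu_t\le\Lambda$. The first required inequality follows from $|g_t|/H_t=\eta_t\pi_t^{1/p}$.

For the second, note that $V_t-V_{t-1}\le V_t\pi_t=w_t|g_t|\pi_t^q$ and $\alpha_t/\alpha_{t-1}\ge\eta_t/\eta_{t-1}\ge1-1/t$. Therefore

$$H_t-H_{t-1}\le\frac{V_t-V_{t-1}}{\alpha_t}+\frac{H_t}t\le\frac{G_i}\eta\big(\pi_t^q+4T^{-q}\big)\le\frac{5G_i}\eta\nu_t^q.\qquad∎$$

**Lemma 3.** For any gradient history of a coordinate and any $b>0$, there is $b'\in(0,b]$ such that two further gradients, of magnitudes $b'$ and then $b$, give equal step lengths.

*Proof.* The first length minus the second is continuous in $b'$ and negative at $b'=0$. It is nonnegative at $b'=b$, because $H_{t,i}$ is nondecreasing in $t$. ∎

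We call two such steps with opposite signs a *round trip of size $b$*.

Put $\zeta=1/(32K)$. For odd $M$ and $\omega\in\mathbb R^M$, define

$$\phi(\omega)=\frac1{4M}\max\Big\{\langle\varepsilon,\omega\rangle:\ \varepsilon\in\{\pm1\}^M,\ \sum_i\varepsilon_i=1\Big\}.$$

Averaging over the admissible $\varepsilon$ gives $\phi(\omega)\ge\bar\omega/(4M)$, where $\bar\omega$ is the mean of the coordinates.

**Lemma 4.** Let $s\le T+1$, let $\eta_t\le1/16$ for $s\le t\le T$, and let $M\ge2L(s)/\zeta$. Consider $M$ coordinates $\omega$, either projected onto $[-1/2,1/2]$ or unprojected. Suppose that at round $s$ they share a gradient history and a value at least $\zeta$. Suppose that from then on their gradient is either a nonpositive multiple of $\mathbf 1$, or $\varepsilon/(4M)$ for a maximizer $\varepsilon$ in $\phi(\omega_t)$. Then $\phi(\omega_{T+1})\ge\zeta/(8M)$.

*Proof.* In every round the coordinates have a common step length, which is at most $1/16$. A step of the first kind shifts them all upward. A step of the second kind lowers the largest $(M+1)/2$ of them and raises the others. By induction, any two coordinates differ by at most $1/8$. Projection preserves this bound.

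A step of the first kind does not decrease $\bar\omega$. Consider a step of the second kind, of length $\ell$. If $\bar\omega>5/16$, the new mean exceeds $1/4$. If $0\le\bar\omega\le5/16$, the projection is inactive and the mean decreases by $\ell/M$. Thus, while $\bar\omega\ge0$, this step decreases $\min\{\bar\omega,1/4\}$ by at most $\ell/M$.

The $j$-th step of the second kind occurs no earlier than round $s+j-1$. By (1) and the monotonicity of $\eta_t$, its length is at most the $j$-th term of $L(s)$. Hence $\bar\omega\ge\zeta-L(s)/M\ge\zeta/2$ throughout. ∎

### A.2 Proof of Theorem 1

Put $\eta=\eta_T$ and $F_t=\mathbb Ef(x_t)-\min_{\mathcal F}f$. Since $\mathcal E_T\le1$, we may assume $\eta\le1$.

Let $I\subseteq(T/2,T]$ be an interval of $\ell$ rounds starting at $s$. For $t\in I$, convexity and unbiasedness give $F_t-F_s\le\mathbb E\langle g_t,x_t-x_s\rangle$. Apply Lemma 1 with $u=x_s$. Bounding $|x_{t,i}-x_{s,i}|$ by $1$ and using (2) gives

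$$\sum_{t\in I}(F_t-F_s)\le C\Lambda\big(\ell^{1/p}/\eta+\eta\ell^q\big). \tag{3}$$

Bounding $|x_{t,i}-x_{s,i}|$ instead by the first inequality in (2) gives

$$\sum_{t\in I}(F_t-F_s)\le\mathbb E\sum_iG_i\Big[C\eta\,\ell^{1+q}\Lambda^{1/p}\lambda_i(I)+\sum_{t\in I}\frac{|g_{t,i}|}{H_{t,i}}\Big]. \tag{4}$$

At every iterate, $f$ has a subgradient whose $i$-th coordinate is bounded by $G_i$. So (2) also yields

$$|F_t-F_{t'}|\le2\eta\,\ell^q\Lambda^{1/p}\qquad(t,t'\in I). \tag{5}$$

**Step 1: a good recent iterate.** Let $n=\lceil T/2\rceil$, and let $A_j$ be the mean of $F_t$ over the last $j$ rounds. Lemma 1 with $u$ a minimizer, together with Lemma 2, gives $A_n\le C\Lambda(1/(\eta T^q)+\eta)$. For $1\le j<n$, (3) gives

$$A_j-A_{j+1}=\frac1{j(j+1)}\sum_{t=T-j}^T(F_t-F_{T-j})\le C\Lambda\Big(\frac1{\eta j^{1+q}}+\frac\eta j\Big).$$

Fix $1\le m\le n$ and sum over $m\le j<n$. Since some term is at most the mean $A_m$, there is a deterministic index $a\in(T-m,T]$ with

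$$F_a\le C\Lambda\Big(\frac1{\eta m^q}+\eta\ln T\Big). \tag{6}$$

**Step 2: from that iterate to the last.** Put $k=\lceil m^{q/(1+q)}\rceil+1$. We claim that

$$F_T-F_a\le C\Lambda^{3/2}\eta\Big(k^q+\frac{m^q}k\Big)\le C\Lambda^{3/2}\eta\,m^{q^2/(1+q)}. \tag{7}$$

If $T-a<k$, this follows from (5). Otherwise, sum (4) over the intervals $[s,s+k-1]$ with $a\le s\le T-k+1$. The left side telescopes:

$$\sum_{s=a}^{T-k+1}\sum_{j=1}^{k-1}(F_{s+j}-F_s)=\sum_{j=1}^{k-1}\sum_{r=1}^j(F_{T-k+1+r}-F_{a+r-1}).$$

By (5), this is at least $\binom k2(F_T-F_a-4\eta k^q\Lambda^{1/p})$. Each round belongs to at most $k$ of the intervals. By Lemma 2, the right sides therefore sum to at most

$$C\eta k^{2+q}\Lambda^{1+1/p}+2k\eta m^q\Lambda^{1/p}.$$

Dividing by $\binom k2\ge k^2/4$ proves (7).

**Step 3: the choice of $m$.** Define $m_*\ge1$ by $m_*^q=\eta^{-(2+2q)/(1+2q)}$, and take $m=\min\{n,\lceil m_*\rceil\}$. Then

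$$\frac1{\eta m^q}\le\frac2{\eta T^q}+\eta^{\frac1{1+2q}},\qquad \eta\,m^{q^2/(1+q)}\le2\eta^{\frac1{1+2q}}.$$

Adding (6) and (7) proves the theorem. ∎

### A.3 Proof of Theorem 2

Set

$$\rho=\min\Big\{\frac14,\ \max\big\{T^{-\kappa},\ \eta_T^{1/(1+2q)},\ 1/L(1)\big\}\Big\},$$

$$J=\log_2T,\qquad \tau=T^{-2},\qquad \theta=\frac1{768KJ^2},\qquad L_*=\frac{5J}\rho .$$

Let $M$ be the smallest odd integer at least $3K/(\theta\rho)$. Then $\tau\ge\delta$ and

$$2L_*/\zeta\le M\le CJ^2/\rho\le CJ^2T^{1/4}.$$

It suffices to construct an instance with error at least $\zeta/(8M)$.

Let $s_1$ be the first round with $\eta_t\le1/16$, or $T+1$ if no such round $t\le T$ exists.

**Case 1: $L(s_1)\le L_*$.** Take $d=M$, $G_i=1/(4M)\ge\tau$, and

$$f(\omega)=\max\{0,\ \phi(\omega),\ -\tau\langle\mathbf 1,\omega\rangle\}.$$

Its minimum is $f(0)=0$. If $s_1=1$, start at $\zeta\mathbf 1$. Otherwise start at $0$, return the subgradient $0$ before round $s_1-1$, and return $-\tau\mathbf 1$ in that round. By (1), this step has length at least $\eta_{s_1-1}/(2K)\ge\zeta$.

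From round $s_1$ on, return the gradient of a maximal linear piece. Lemma 4 gives the required error.

**Case 2: $L(s_1)>L_*$.** This case takes the rest of the proof.

**Step 1: choosing a window.** Let $s_2\ge s_1$ be the last round with $L(s_2)>L_*$. Partition $[s_2,T]$ into the intervals on which $\eta_t\in(2^{-i-1},2^{-i}]$, for integers $4\le i\le J$, and a remainder on which $\eta_t\le1/T$.

The remainder contributes at most $1$ to $L(s_2)$. An interval of $m'$ rounds with $\eta=2^{-i}$ contributes at most $\eta\sum_{j\le m'}j^{-1/p}\le2\eta(m')^q$. Since $L_*-1\ge4J/\rho$, some interval satisfies

$$\eta(m')^q\ge2/\rho,\qquad \eta\le1/16.$$

Fix such an interval. We claim that

$$\eta\ge\rho^{1+2q}. \tag{8}$$

Indeed, $L(1)>L_*>1/\rho$, so either $\rho\le T^{-\kappa}$ or $\rho\le\eta_T^{1/(1+2q)}$. In the first case, $\eta\ge T^{-q}/\rho\ge\rho^{1+2q}$. In the second, use $\eta\ge\eta_T$.

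Let $m$ be the largest power of two with $\eta m^q\le1/\rho$. Then

$$\frac1{2\rho}<\eta m^q\le\frac1\rho,\qquad 32\le m\le m'/2. \tag{9}$$

The *window* is the first $2m$ rounds of the interval. In Steps 2–4 we label these rounds $-m+1,\dots,m$. The method starts at $0$ and receives zero gradients before the window.

Within the window every step length is at most $\eta$, and (1) gives two further facts for $n\ge1$.

- **(F1)** Suppose a coordinate has received at most $2n$ nonzero gradients, including the current one. If the current one has the largest magnitude so far, and this magnitude is at least $\tau$, then the step length is at least $\eta n^{-1/p}/(4K)$.
- **(F2)** If a coordinate has received at least $n/2$ gradients of magnitude $b$, then $H_{t,i}\ge bn^{1/p}/(2\eta)$.

**Step 2: prescribing the gradients.** We prescribe the gradients in the window and let the method generate the iterates. Entries that are not mentioned are zero. There are three groups of coordinates.

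*Code coordinates.* Let $N=2m$, and let $\xi_0,\dots,\xi_{m+1}\in\{\pm1\}^N$ be distinct rows of a Hadamard matrix. The first group is $y\in\mathbb R^N$.

In rounds $-m+1,\dots,0$, it makes $m/2$ round trips of size $1/(4N)$. Each uses the gradient $-b'\xi_0$ followed by $\xi_0/(4N)$, with $b'$ from Lemma 3. Thus $y_1=0$.

Put $a=\eta m^{-1/p}/(4K)$. In rounds $1,\dots,m$, we maintain

$$y_t=a(\xi_t-\xi_1)/2 .$$

To do so, give each coordinate with $\xi_{t+1,i}\ne\xi_{t,i}$ a gradient of sign $\xi_{t,i}$ whose step length is exactly $a$. By (F1) with $n=m$ and continuity, such a gradient exists with magnitude at most $1/(4N)$. By (F2), its magnitude $aH_{t,i}$ is at least $1/(32KN)$.

*Pairs.* Let $k_0$ be the power of two in $[\rho^{-2},2\rho^{-2})$. The *scales* are the powers of two $k$ with $k_0\le k\le m/4$. There are at most $J$ scales, and there may be none. For each scale define

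$$Z_k=\sqrt{\rho\eta k^q},\qquad \mu_k=\frac k{4Jm},\qquad b_k=\frac{\theta\rho k}{mZ_k}.$$

By (8) and (9), $\rho\le\eta k^q\le1/\rho$. Hence $\rho\le Z_k\le\min\{1,\eta k^q\}$ and $b_k\le\mu_k$. For large $T$ we also have $\tau\le\mu_k$.

Divide rounds $1,\dots,m$ into blocks of length $k$. For each $j=1,\dots,m/k$, introduce two coordinates $(u,u')$ with mean $z$. This pair goes through the following phases, stopped at round $m$.

1. *Advance, in block $j$.* The gradient is $(-\tau,-\tau)$ as long as $z<Z_k/(4K)$. By (F1) with $n=k$, and since $Z_k\le\eta k^q$, this level is reached by the end of the block.
2. *Oscillation, in block $j+1$.* The pair makes $k/2$ round trips of size $\mu_k$, each with gradient $(-b',b')$ followed by $(\mu_k,-\mu_k)$. These are subgradients of $\mu_k|u-u'|$ at the respective iterates, and they leave $z$ unchanged.
3. *Retreat, in block $j+2$.* The gradient is $(b_k,b_k)$.

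The two coordinates always have equal step lengths, so $u=u'$ in every round outside the oscillation block. By (F2), each retreat step has length at most

$$\frac{2\eta b_k}{\mu_kk^{1/p}}=\frac{8J\theta Z_k}k. \tag{10}$$

Since $8J\theta\le1/(8K)$, we have $z\ge Z_k/(8K)$ throughout the retreat.

*Holding coordinates.* The last group is $\omega\in\mathbb R^M$. In rounds $m/2+1,\dots,m$, its gradient is $-\tau\mathbf 1$ as long as its common value is below $\zeta$. By (F1), each such step has length at least $a$, and (9) gives $am/2\ge\zeta$. So the value is at least $\zeta$ after round $m$. It never exceeds $\zeta+\eta\le1/8$ during the window.

Every coordinate stays within $1/4+2\eta\le3/8$ of zero during the window. The projection is therefore inactive there.

**Step 3: the main inequality.** Put

$$\sigma=\frac{\theta\rho}{48Km},\qquad h=\frac1{\rho m}.$$

For $1\le t\le m$, let $g_t^\circ$ be $g_t$ with the entries of the currently oscillating pairs set to zero. We show that, for all distinct $s,t\in\{1,\dots,m\}$,

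$$\langle g_t^\circ,x_t-x_s\rangle\ge\sigma\max\{t-s,0\}. \tag{11}$$

*Code coordinates.* Every code coordinate contributes a nonnegative amount. It contributes at least $a/(32KN)$ when both $\xi_{t+1,i}$ and $\xi_{s,i}$ differ from $\xi_{t,i}$. The number of such coordinates is

$$\tfrac14\langle\xi_t-\xi_{t+1},\ \xi_t-\xi_s\rangle\ge N/4 .$$

By (9), $a\ge h/(8K)$. The code coordinates therefore contribute at least $h/(1024K^2)$.

*Advancing pairs and holding coordinates.* These have at most $2J+M$ nonzero entries, each of magnitude $\tau$. They contribute at least $-(2J+M)\tau$. Since $h\ge1/T$ and $M\le CJ^2T^{1/4}$, this is at least $-h/(2048K^2)$ for large $T$.

*Retreating pairs.* Call their total contribution $R$. It remains to prove

$$R\ge\sigma\max\{t-s,0\}-\frac h{2048K^2}.$$

At most one pair per scale is retreating in round $t$, and it contributes $2b_k(z_t-z_s)$. If $s>t$, then $z_s\le z_t$, so $R\ge0$.

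Now let $s<t$. The mean $z$ decreases only during the retreat. By (10), each scale contributes at least

$$-2b_k\frac{8J\theta Z_k}k(t-s)=-\frac{16J\theta^2\rho}m(t-s)=-\frac\sigma J(t-s). \tag{12}$$

If $t-s<3k_0$, then (12) and $k_0<2\rho^{-2}$ give

$$R-\sigma(t-s)\ge-6\sigma k_0\ge-\frac{\theta h}{4K}\ge-\frac h{2048K^2}.$$

If $t-s\ge3k_0$, let $k$ be the largest power of two with $3k\le t-s$. Then $k$ is a scale and $k>(t-s)/6$. At this scale, the pair with index $j=\lceil t/k\rceil-2\ge2$ is retreating in round $t$. Its advance began in round $(j-1)k+1\ge t-3k+1>s$, so $z_s=0$. Its contribution is at least

$$2b_k\frac{Z_k}{8K}=\frac{\theta\rho k}{4Km}\ge2\sigma(t-s).$$

Applying (12) to the other scales gives $R\ge\sigma(t-s)$. This proves (11).

**Step 4: the objective.** For $1\le t\le m$, let $B_t(x)$ be the sum of $\mu_k|u-u'|$ over the pairs that oscillate in round $t$. Define

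$$\beta_t=\sigma\min\{t-1,\ m/2\},\qquad Q_t(x)=\beta_t+\langle g_t^\circ,x-x_t\rangle+B_t(x),$$

$$W(y)=\frac{|\langle\xi_0,y\rangle|}{4N},\qquad f(x)=\max\Big\{W(y),\ \phi(\omega),\ \max_{1\le t\le m}Q_t(x)\Big\}.$$

The function $f$ is convex and nonnegative. We check that every prescribed gradient is a subgradient of $f$.

*Rounds $1\le s\le m$.* A pair can have $u\ne u'$ at $x_s$ only if it oscillates in round $s$. Hence $B_t(x_s)\le B_s(x_s)$. Also $\beta_t-\beta_s\le\sigma\max\{t-s,0\}$. By (11),

$$Q_t(x_s)\le\beta_s+B_s(x_s)=Q_s(x_s)\qquad\text{for all }t.$$

Orthogonality gives $W(y_s)=0$. For $s\le m/2+1$ we have $\omega_s=0$. For larger $s$, the choice of $M$ gives

$$\phi(\omega_s)\le\frac1{32M}\le\frac{\sigma m}2=\beta_s .$$

So $Q_s$ is a maximal piece at $x_s$. Since $g_s\in\partial Q_s(x_s)$, it follows that $g_s\in\partial f(x_s)$.

*Rounds before the window.* In the window labels $x_1=0$, so $f(0)=Q_1(0)=0$. Thus $0$ is a minimizer, and the zero gradients are valid.

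*Rounds $-m+1,\dots,0$.* Here $y=\ell\xi_0$ for some $\ell\ge0$, and all other coordinates vanish. The code part of $g_t^\circ$ has $\ell_1$ norm at most $1/4$, so

$$Q_t(x)\le Q_t(0)+\ell/4\le\ell/4=W(y).$$

Thus $W$ is maximal, and the round-trip gradients are subgradients of $W$.

**Step 5: the end of the run.** After the window, let the oracle return a subgradient of a maximal piece, using a maximizing $\varepsilon$ when that piece is $\phi$. On the holding coordinates, every other piece has gradient $0$ or $-\tau\mathbf 1$.

In the original labels, the first round $s$ after the window satisfies $s>s_2$, so $L(s)\le L_*$. Lemma 4 gives

$$f(x_{T+1})-\min f\ \ge\ \phi(\omega_{T+1})\ \ge\ \frac\zeta{8M}\ \ge\ \frac{c\rho}{\ln^2T}.$$

It remains to check the assumptions of Section 3.1. Take $G_i=1/(4N)$ on the code coordinates, $G_i=\mu_k$ on the pairs of scale $k$, and $G_i=1/(4M)$ on the holding coordinates. These numbers bound every returned gradient, and each is at least $\tau\ge\delta$ for large $T$. Moreover,

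$$\sum_iG_i\le\frac14+J\cdot\frac1{2J}+\frac14=1,\qquad d\le2m+\frac{4m}{k_0}+M\le2T.$$

No step of the argument requires the projection, so the bound also holds without it. ∎
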